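# A Dichotomy for Clustering with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Noisy data is often clustered by choosing $k$ centers and discarding $m$ outliers. For fixed $k$ and arbitrary $m$, $k$-median with outliers has a PTAS in Euclidean space, while general metrics allow only a constant factor. We identify the property of the space that makes the difference. Its *overfitting ratio* $\omega$ is the worst-case factor, in the limit of large samples, by which the optimal one-center cost of a random sample underestimates that of the whole distribution.

If $\omega=1$, we give a randomized PTAS for $k$-median and $k$-means with any number of outliers. It needs a fixed $k$ and an approximation scheme for one center without outliers. Conversely, under randomized Gap-ETH, no polynomial-time algorithm beats the ratio $\omega$ on finite powers of the space, even for $k=1$.

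As consequences, we obtain a PTAS for fixed $k$ in the trace norm and in norms of nontrivial type. Under the same hypothesis, the trivial ratios $2$ and $4$ are optimal for norms within a factor $4$ of $\ell_1$ and for Wasserstein distances over finite metrics, and Kullback–Leibler clustering with outliers has no constant-factor approximation.

**2012 ACM Subject Classification** Theory of computation → Facility location and clustering

**Keywords and phrases** Clustering with Outliers, Approximation, Random Sampling, Hardness of Approximation

## 1 Introduction

The $k$-median and $k$-means problems are two standard models of clustering. Given $n$ points $P$ in a metric space $(X,\mathbf d)$, they ask for a set $C\subseteq X$ of $k$ centers minimizing $\sum_{x\in P}\mathbf d(x,C)^z$. Here $z=1$ for $k$-median and $z=2$ for $k$-means.

For fixed $k$, Kumar, Sabharwal, and Sen [20] gave a linear-time $(1+\epsilon)$-approximation in Euclidean space of any dimension. Ackermann, Blömer, and Sohler [2] extended it to distance measures for which a good center can be computed from a sample of constant size. Some condition on the space is necessary. Cohen-Addad, Karthik, and Lee [8] showed that in $\ell_\infty$ it is NP-hard to beat the ratio $2^z$, which one gets by trying all $k$-subsets of $P$.

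A few noisy points can dominate either objective. Charikar *et al.* [7] therefore allowed $m$ points to be discarded. For arbitrary $k$, constant-factor approximations for this version appear in [19, 15, 17].

For fixed $k$, Feldman and Schulman [10] gave a Euclidean $(1+\epsilon)$-approximation whose running time is exponential in $m$. Feng, Zhang, Huang, Xu, and Wang [11] used random sampling to make the dependence on $m$ polynomial. They obtained a PTAS for Euclidean $k$-median with outliers, and a $(6+\epsilon)$-approximation for $k$-means with outliers in general metrics. Goyal, Jaiswal, and Kumar [14] improved the latter to $4+\epsilon$.

The two results of [11] concern the two extreme geometries. Data such as matrices and histograms lie in between. Which spaces admit a PTAS when $k$ is fixed and $m$ is arbitrary?

### 1.1 Our Contributions

The answer depends on one statistical quantity. For a finitely supported distribution $D$ on $X$, let
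$$\varphi(D)=\inf_{c\in X}\ \mathbb E_{x\sim D}\,\mathbf d(x,c)^z .$$
Let $D_s$ be the empirical distribution of $s$ independent samples from $D$. For a family $\mathcal X$ of spaces, let $\omega_s\in[1,\infty]$ be the least number such that
$$\varphi(D)\le\omega_s\,\mathbb E\,\varphi(D_s)\qquad\text{for all }X\in\mathcal X\text{ and all }D .$$
The **overfitting ratio** is $\omega(\mathcal X)=\lim_{s\to\infty}\omega_s$. For Euclidean $k$-means, for example, $\omega_s=s/(s-1)$ is Bessel's correction.

The condition $\omega=1$ concerns only the optimal *value* on a sample. It does not ask that a good *center* be recoverable from the sample, which is what the algorithms of [20, 2, 11] use. We show that it is enough. A *center oracle* evaluates distances and solves the weighted problem with one center and no outliers, to any fixed relative accuracy.

▶ **Theorem 1.** *Let $\mathcal X$ be a family of metric spaces with $\omega(\mathcal X)=1$, and fix $k$ and $\epsilon>0$. There is a randomized $(1+\epsilon)$-approximation for $k$-median ($z=1$) or $k$-means ($z=2$) with any number $m$ of outliers in the spaces of $\mathcal X$. It uses $n^{O(1)}$ time and calls to a center oracle, opens at most $k$ centers, and discards exactly $m$ points.*

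Any amount of overfitting can be turned into hardness. The *power* $X^q$ consists of the $q$-tuples of points of $X$, with costs added over the coordinates. Powers have the same overfitting ratio as $X$.

▶ **Theorem 2.** *Assume randomized Gap-ETH. Let $\alpha<\omega(\mathcal X)$ and $C\ge1$. There are $X\in\mathcal X$ and a finite set $X_0\subseteq X$ such that no randomized $O((nq)^C)$-time algorithm is an $\alpha$-approximation for clustering with outliers and $k=1$ on $n$ points of $X_0^q\subseteq X^q$. This also holds with any nonnegative loss in place of $\mathbf d^z$, provided that $\varphi$ is finite.*

▶ **Corollary 3.** *Assume randomized Gap-ETH. Let $\mathcal X$ be a family of metric spaces with finitely encoded points and a polynomial-time center oracle. On the finite powers of its members, the following are equivalent:*

1. *$\omega(\mathcal X)=1$.*
2. *Clustering with outliers has a randomized PTAS for every fixed $k$.*
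3. *Clustering with outliers has a randomized PTAS for $k=1$.*

Computing $\omega$ then settles several concrete cases. For a Banach space $E$, let $\mathcal N_K(E)$ be the family of finite-dimensional normed spaces within Banach–Mazur distance $K$ of a subspace of $E$.

▶ **Theorem 4.** *Let $z\in\{1,2\}$. The lower bounds below assume randomized Gap-ETH, and apply to polynomial-time algorithms for clustering with outliers and $k=1$.*

*(i) If $E$ has nontrivial type, then $\omega(\mathcal N_K(E))=1$ for every $K$. Otherwise, no constant ratio below $2^z$ is achievable on $\mathcal N_5(E)$. The hard norms are within a factor $4$ of $\ell_1$.*

*(ii) Matrices of all sizes under the trace norm have $\omega=1$.*

*(iii) No constant ratio below $2^z$ is achievable for the Wasserstein distance $W_z$ over finite metric spaces.*

*(iv) No constant ratio is achievable for the Kullback–Leibler divergence.*

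In the hard cases, the same problem without outliers is a convex program, or is solved by taking a mean. The hardness is thus caused by the outliers alone. Part (iii) covers the trimmed barycenter objective of [5] when the ground space is a general finite metric.

The exponent in Theorem 1 is large, and depends on $k$, $\epsilon$, and the sequence $\omega_s$. We do not improve the known Euclidean running times. When $1<\omega<2^z$, we rule out a PTAS on powers but do not determine the best ratio.

### 1.2 Other Related Work

Agrawal *et al.* [4] reduce clustering with outliers to outlier-free clustering, in time exponential in $m$. Shenmaier [25] proved hardness of the exact Euclidean 1-median problem with outliers. Abbasi *et al.* [1] gave a sufficient condition, bounded scatter dimension, for approximation schemes without outliers. Convergence of the optimal value on a sample appears in learning theory as a consequence of learnability [24].

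Our proofs borrow several ideas.

- The case distinction following Lemma 8 is taken from [11].
- Lemma 9 is a boosting argument in the style of Trevisan, Tulsiani, and Vadhan [26].
- Lemma 10 adapts Holmsen's derivation of fractional Helly theorems from colorful ones [16]. See [3] for approximate Helly theorems in Euclidean space.
- Lemma 11 is a container argument, a method going back to Kleitman and Winston [18].
- Agreement between partial assignments underlies Gap-ETH reductions such as [21]. Claim 15 resembles the list decoding of tensor codes [13].
- Section 5 averages subgradients at the population optimum, as in [6].

## 2 Preliminaries

Write $\ell(x,c)=\mathbf d(x,c)^z$ and $\Phi(S,C)=\sum_{x\in S}\min_{c\in C}\ell(x,c)$.

▶ **Definition 5** (Clustering with outliers). *Given a multiset $P$ of $n$ points of $X$ and integers $k\ge1$ and $0\le m<n$, find $Z\subseteq P$ with $|Z|=m$ and $C\subseteq X$ with $|C|\le k$ that minimize $\Phi(P\setminus Z,C)$.*

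Repeated points are treated as distinct. For a distribution $D$, put $\ell(D,c)=\mathbb E_{x\sim D}\,\ell(x,c)$. A set or tuple used as a distribution means the uniform distribution on it. We use four elementary facts.

- The function $\varphi$ is concave. If $D'\ge\lambda D$ pointwise, then $\varphi(D')\ge\lambda\varphi(D)$.
- By concavity, $\mathbb E\varphi(D_s)$ is nondecreasing in $s$ and at most $\varphi(D)$. Hence $\omega_s$ is nonincreasing.
- On $X^q$, the value of $\varphi$ is the sum of its values on the marginals. Hence taking powers does not change $\omega_s$, and Corollary 3 follows from Theorems 1 and 2.
- Moving each center to the nearest point of its cluster at most doubles each distance. Hence the best centers from $P$ give a $2^z$-approximation.

▶ **Hypothesis 6** (Randomized Gap-ETH [9, 22]). *There are $\epsilon_0,c_0>0$ for which no randomized $O(2^{c_0\nu})$-time algorithm solves the following problem. Given a 3-CNF formula with $\nu$ variables and $O(\nu)$ clauses, distinguish the case that it is satisfiable from the case that every assignment violates at least an $\epsilon_0$ fraction of its clauses.*

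By standard linear-size reductions, we may assume that each clause has three distinct variables. We may also assume that each variable occurs at least once and at most a constant number of times (see [21]).

A normed space has *type* $p\in(1,2]$ with constant $T$ if
$$\Big(\mathbb E\big\|\textstyle\sum_i\pm x_i\big\|^2\Big)^{1/2}\le T\Big(\textstyle\sum_i\|x_i\|^p\Big)^{1/p}$$
for all finite sequences $(x_i)$ and independent uniform signs. It has *nontrivial type* if this holds for some such $p$ and $T$.

▶ **Theorem 7** ([12, 23]). *If a Banach space has nontrivial type, so does its dual. Otherwise, for all $d$ and $\epsilon>0$, it has a subspace within Banach–Mazur distance $1+\epsilon$ of $\ell_1^d$.*

In the algorithm we ignore rounding, which affects only the constants in the error terms.

## 3 Clustering with Outliers in Spaces without Overfitting

### 3.1 The Algorithm

An optimal cluster may be a tiny fraction of the points near it. We look for it one block at a time, starting from its cheapest points.

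For each block we maintain a set $V$ that contains almost all of the block and is $\rho$ times larger. In each round, one of two things happens. We may find a large set of points that can replace the rest of the cluster. Otherwise, a constant number of random samples reduce $\rho$ to $\rho^{1-g}$, for a constant $g>0$.

A round succeeds with probability $\rho^{-O(1)}$. There may be $\Theta(\log\log n)$ rounds, but $\log\rho$ decreases geometrically, so all of them succeed with probability $n^{-O(1)}$. Once $\rho$ is constant, a reweighting argument finds the center.

Figure 1 gives the main loop and the shrinking step. It uses $\eta=c_1\epsilon^2/k^2$, where $c_1$ is a small absolute constant and $\epsilon\le1$. The procedure Candidates, which calls Shrink, is defined in Section 3.2 together with links, rich tuples, and the constants $h$ and $\rho_0$.

> **Algorithm Cluster**$(P,k,m,\epsilon)$
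> 1. Let $\Lambda$ be the least cost with centers from $P$. If $\Lambda=0$, return that solution. Set $\mathcal C=P$.
> 2. **For** all $k'\le k$, points $a_1,\dots,a_{k'}\in P$, sizes $n_1,\dots,n_{k'}\in[n]$, and $i\le k'$:
>    - put $r_j=(\Lambda/n_j)^{1/z}$ for all $j$;
>    - let $B_i$ be the union of the balls of radius $2\eta r_i$ around the $a_j$ with $r_j\le\eta r_i$;
>    - let $U_i=\{x\in P\setminus B_i:\mathbf d(x,a_i)\le 2r_i/\eta\}$;
>    - add Candidates$(U_i)$ to $\mathcal C$, measuring distances in units of $8r_i/\eta$.
> 3. **Return** the best set of at most $k$ centers from $\mathcal C$, discarding the $m$ farthest points.
>
> **Procedure Shrink**$(U,H,b)$
> 1. Set $V=U$.
> 2. **While** $\rho=|V|/b$ exceeds $\rho_0$:
>    - output all links of $H\cap V^h$;
>    - draw $j\in\{0,\dots,h-1\}$ and $u\in V^j$ uniformly, and stop if $u$ is rich;
>    - replace $V$ by $\{y\in V:(u,y)\text{ is rich}\}$.
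> 3. Output $V$.

**Figure 1** The algorithm for spaces with $\omega=1$.

### 3.2 Analysis

We first state the guarantee for one cluster and derive the approximation ratio from it. We then prove that guarantee through three lemmas.

▶ **Lemma 8.** *Fix $0<\delta\le1/2$ and $K\ge2$. There is a randomized polynomial-time procedure* Candidates *that takes $U\subseteq P$ of diameter at most $1/2$ and lists centers with the following property.*

*Let $c\in X$ and $\emptyset\ne S\subseteq P$, and let $S_0=\{x\in S:\mathbf d(x,c)\le r\}$ for some $r\le1$. Suppose that $S_0\subseteq U$ and $|S_0|\ge|S|/2$. With probability at least $1-1/K$, some listed center $w$ satisfies one of the following.*

*(a) $\Phi(S_0,w)\le\Phi(S_0,c)+19\delta|S|$.*

*(b) There are $S'\subseteq S$ and $Y\subseteq U$ with $|Y|\ge K|S|$ and*
$$\Phi(S',w)+|S\setminus S'|\,\ell(Y,w)\le\Phi(S,c)+19\delta|S| .$$

**The approximation ratio.** We use the lemma with $\delta=\eta^3/2000$ and $K=2k/\eta^3$.

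Fix a reference solution of cost at most $\min\{\Lambda,(1+\epsilon/2)\mathrm{OPT}\}$. Assign its inliers to their nearest centers, and let $P_1,\dots,P_{k'}$ be the nonempty clusters, with centers $c_i$. Consider the iteration in which $n_i=|P_i|$ and $a_i$ is the point of $P_i$ nearest to $c_i$. Then $\mathbf d(a_i,c_i)\le r_i$. For $A\subseteq P_i$ and $\zeta\le1$, Minkowski's inequality gives
$$|A|\,\ell(c_i,w)\le\zeta\Lambda\quad\Longrightarrow\quad\Phi(A,w)\le\Phi(A,c_i)+3\sqrt\zeta\,\Lambda .\tag{1}$$

*Case (1): $P_i\cap B_i\ne\emptyset$.* Some $x\in P_i$ is within $2\eta r_i$ of an $a_j$ with $r_j\le\eta r_i$. Then $\mathbf d(x,c_i)\le\mathbf d(x,c_j)\le3\eta r_i$, so $\mathbf d(c_i,a_j)\le5\eta r_i$. By (1), the center $a_j\in\mathcal C$ serves $P_i$ at extra cost $O(\sqrt\eta)\Lambda$.

*Case (2): $P_i\cap B_i=\emptyset$.* Let $S=P_i$, and let $S_0$ consist of its points within $r_i/\eta$ of $c_i$. Then $S_0\subseteq U_i$ and $|S\setminus S_0|\le\eta n_i$, so Lemma 8 applies. In the original units its error is $19\delta n_i(8r_i/\eta)^z\le\eta\Lambda$.

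If (a) holds, then $|S_0|\,\ell(c_i,w)\le2(\Phi(S_0,w)+\Phi(S_0,c_i))\le6\Lambda$. Apply (1) to $S\setminus S_0$ with $\zeta=12\eta$. It follows that $w$ serves $P_i$ at extra cost $O(\sqrt\eta)\Lambda$.

We treat the remaining clusters, for which (b) holds, in increasing order of $n_i$. Each $P_j$ has at most $n_i/\eta^2$ points in $U_i$. Indeed, if $r_j>\eta r_i$, then $n_j<n_i/\eta^z$. Otherwise each point of $P_j\cap U_i$ is farther than $\eta r_i$ from $c_j$, and there are at most $\Lambda/(\eta r_i)^z=n_i/\eta^z$ such points.

Call a point of $Y$ *available* if it is neither a reference inlier nor taken by a cluster treated earlier. At most $kn_i/\eta^2+kn_i\le\eta|Y|$ points are unavailable. Replace $P_i\setminus S'$ by the same number of available points, choosing those nearest to $w$. Their average cost is at most $\ell(Y,w)/(1-\eta)$. The new cluster therefore costs at most $(\Phi(P_i,c_i)+\eta\Lambda)/(1-\eta)$.

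The resulting clusters are disjoint and contain exactly $n-m$ points. Since $\Lambda\le4\,\mathrm{OPT}$, their total cost is at most
$$(1+\epsilon/2)\mathrm{OPT}+O(k\sqrt\eta)\Lambda\le(1+\epsilon)\mathrm{OPT}.\tag{2}$$

**Tools for Lemma 8.** Choose $s\ge2$ with $\omega_s\le1+\delta$, and put $\xi=\delta/s$. All distributions below are on $U$, so $\varphi\le1$ and
$$\mathbb E\varphi(D_s)\le\varphi(D)\le\mathbb E\varphi(D_s)+\delta .\tag{3}$$

Let $\Gamma(Q)$ be the center that the oracle returns for $Q$ with accuracy $1+\xi$. We may assume that it is within distance $1$ of all of $U$, since otherwise any point of $U$ is a better center. The computable value $\tilde\varphi(Q)=\ell(Q,\Gamma(Q))$ then lies in $[0,1]$, and exceeds $\varphi(Q)$ by at most $\xi$.

▶ **Lemma 9.** *Given a distribution $Q_0$ and a constant $K'$, one can list in polynomial time a set of distributions with the following property. For every distribution $D\le K'Q_0$, some listed $Q$ satisfies:*

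*(i) $|\varphi(\lambda Q+(1-\lambda)Y)-\varphi(\lambda D+(1-\lambda)Y)|\le3\delta$ for all distributions $Y$ and all $\lambda\in[0,1]$;*

*(ii) $\ell(D,\Gamma(Q))\le\varphi(D)+5\delta$.*

**Proof.** The *tests* of $Q$ are the function $x\mapsto\ell(x,\Gamma(Q))$ and the functions $x\mapsto\tilde\varphi((u,x))$ for $u\in U^{s-1}$. They take values in $[0,1]$. Build a tree rooted at $Q_0$, in which the children of $Q$ are the distributions proportional to $Q(x)e^{\pm\xi f(x)}$ for its tests $f$.Suppose that $|\mathbb E_Df-\mathbb E_Qf|>\xi$ for some test $f$ of $Q$. By Hoeffding's lemma, some child $Q'$ has
$$\mathrm{KL}(D\|Q')\le\mathrm{KL}(D\|Q)-\xi^2+\xi^2/8 .$$
Initially $\mathrm{KL}(D\|Q_0)\le\ln K'$. Hence some node $Q$ of depth at most $2\xi^{-2}\ln K'$ agrees with $D$ to within $\xi$ on all its tests. We list all nodes up to this depth.

For (i), draw $s$ samples from one mixture and replace them one at a time by samples from the other. Each replacement changes the expected value of $\varphi$ by at most $2\xi$. Now apply (3).

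For (ii), use (i) with $\lambda=1$ to get $\ell(D,\Gamma(Q))\le\varphi(Q)+2\xi\le\varphi(D)+5\delta$. ◀

For the next two lemmas, fix $Q$, $\lambda\in[0,1]$, and $v\ge0$, and put
$$\psi(Y)=\varphi(\lambda Q+(1-\lambda)Y).$$
This function is concave and takes values in $[0,1]$. It also satisfies
$$\psi(Y)\le\mathbb E\psi(Y_s)+\delta .\tag{4}$$
To see this, sample the mixture by drawing $Y_s$ and replacing each point, with probability $\lambda$, by a sample from $Q$. Given $Y_s$, the resulting empirical distribution has mean $\lambda Q+(1-\lambda)Y_s$. So (4) follows from (3) and Jensen's inequality.

Put $h=\lceil s^2/\delta\rceil$ and $\kappa=(s+1)^h$. A *link* of $H\subseteq V^h$ is a set of the form
$$\{y\in V:\ A_1\times\dots\times A_{i-1}\times\{y\}\times A_{i+1}\times\dots\times A_h\subseteq H\},$$
where the $A_j$ are nonempty subsets of $V$ of size at most $s$. There are polynomially many links.

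▶ **Lemma 10.** *Let $V\subseteq U$, and let $H\subseteq V^h$ have density $\beta>0$. If $\psi(u)\le v$ for all $u\in H$, then some link $Y$ has $|Y|\ge(\delta\beta/2)^\kappa|V|$ and $\psi(Y)\le v+4\delta$.*

**Proof.** Suppose not. Call an $s$-tuple $A$ *bad* if $\psi(A)>v+2\delta$. By (4), at least a $\delta$ fraction of the $s$-tuples in any link of the stated size are bad.

We choose bad tuples $A_1,\dots,A_h$ in turn. We maintain that the set
$$H_i=\{u\in V^{h-i}:A_1\times\dots\times A_i\times\{u\}\subseteq H\}$$
has a density $\beta_i$ with $\delta\beta_i/2\ge(\delta\beta/2)^{(s+1)^i}$. This holds for $H_0=H$.

For at least a $\beta_i/2$ fraction of the tuples $u'\in V^{h-i-1}$, the link $\{y:(y,u')\in H_i\}$ has density at least $\beta_i/2$. For each such $u'$, a uniform tuple of $V^s$ is bad and lies in this link with probability at least $\delta(\beta_i/2)^s$. So some bad $A_{i+1}$ gives $\beta_{i+1}\ge\delta(\beta_i/2)^{s+1}$, which maintains the bound.

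At the end, $A_1\times\dots\times A_h\subseteq H$. Let $Y'$ be the average of the distributions $A_i$. Concavity gives $\psi(Y')>v+2\delta$.

On the other hand, $s$ samples from $Y'$ come from distinct indices $i$ with probability at least $1-\delta$. In that event they are distributed as a random $s$-subtuple of a random member of $A_1\times\dots\times A_h$. By concavity, their expected $\psi$-value is then at most $v$. Now (4) gives $\psi(Y')\le v+2\delta$, a contradiction. ◀

▶ **Lemma 11.** *There is a constant $\rho_0=\rho_0(s,\delta,K)$ with the following property. Let $\psi\le v$ on $H\subseteq U^h$, and let $A\subseteq U$ satisfy $|A|=b\ge1$ and $A^h\subseteq H$. With probability $n^{-O(1)}$,* Shrink$(U,H,b)$ *outputs one of the following:*

*(I) a set $V$ with $|V|\le\rho_0b$ and $|A\setminus V|\le\delta b$;*

*(II) a set $Y$ with $|Y|\ge Kb/\delta$ and $\psi(Y)\le v+4\delta$.*

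**Proof.** Put $g=1/(2h\kappa)$. Consider a round with current set $V$. A tuple in $V^h$ is *rich* if it belongs to $H$. A shorter tuple $u$ is *rich* if $(u,y)$ is rich for at least $\rho^{-g}|V|$ points $y\in V$. All other tuples are *poor*.

Each completed round replaces $\rho$ by less than $\rho^{1-g}$. Choose $\rho_0$ so that
$$\rho_0\ge\max\{2h,\ 4/\delta,\ 2^{1/g}\}\qquad\text{and}\qquad(\delta/2)^\kappa\sqrt{\rho_0}\ge K/\delta .$$

If the empty tuple is rich, then $H\cap V^h$ has density at least $\rho^{-gh}$. By Lemma 10, some link of size at least $(\delta/2)^\kappa\sqrt\rho\,b$ satisfies (II).

Suppose instead that the empty tuple is poor, and that $A'=A\cap V$ has at least $b/2$ points. Let $q_j$ be the fraction of poor tuples in $(A')^j$, so that $q_0=1$ and $q_h=0$. Take the largest $j$ with $q_j\ge\rho^{-j}$. Then $q_{j+1}<q_j/\rho$.

By Markov's inequality, at least half of the poor tuples in $(A')^j$ have at most $2b/\rho$ poor extensions in $A'$. The procedure draws such a tuple with probability at least
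$$\frac1h\cdot(2\rho)^{-j}\cdot\frac{\rho^{-j}}2\ge\rho^{-3h}.$$

Suppose that this happens in every round until the loop ends or (II) is reached. The value of $\rho$ at least halves in each round, so at most $4b/\rho_0\le\delta b$ points of $A$ are lost in total. This justifies the assumption on $A'$, and gives (I) if the loop ends. After $i$ rounds we have $\rho\le n^{(1-g)^i}$. The probability of success is therefore at least
$$\prod_{i\ge0}n^{-3h(1-g)^i}=n^{-3h/g}.\qquad◀$$

**Proof of Lemma 8.** We describe one branch of Candidates. The procedure tries every value of each guessed quantity and every member of each list. It repeats each call to Shrink polynomially often, so that the call fails with probability at most $\delta/K$.

Guess $N=|S|$ and $|S_0|$, and let $b=\lceil\delta N\rceil$. Sort $S_0$ by increasing distance to $c$, and cut it into consecutive blocks $A_1,A_2,\dots$ of size $b$. There is at least one block and there are at most $1/\delta$. At most $b-1\le\delta N$ points are left over.

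Suppose that we have found sets $V_1,\dots,V_{i-1}$ satisfying (I) for the first $i-1$ blocks. Put
$$S'=\bigcup_{j<i}(A_j\cap V_j),$$
and guess $\lambda=|S'|/N$. Let $D$ be uniform on $S'$, and let $Q_0$ be uniform on $\bigcup_{j<i}V_j$. Then $D\le2\rho_0Q_0$. (For $i=1$ we have $\lambda=0$, and we take both distributions uniform on $U$.) Obtain $Q$ from Lemma 9.

If no block remains, Lemma 9(ii) gives $\Phi(S',\Gamma(Q))\le\Phi(S',c)+5\delta N$. There are at most $2\delta N$ other points in $S_0$, each of cost at most $1$. So $w=\Gamma(Q)$ satisfies (a).

Otherwise, let $\theta=\max_{x\in A_i}\ell(x,c)$ and $v_0=\lambda\,\ell(D,c)+(1-\lambda)\theta$. A point of $S\setminus S'$ that costs less than $\theta$ was either lost from an earlier block, or is one of at most $b-1$ points of $A_i$. Hence
$$Nv_0\le\Phi(S,c)+2\delta N .\tag{5}$$
Guess a multiple $v$ of $\delta$ in $[v_0+4\delta,\,v_0+5\delta]$, and compute
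$$H=\{u\in U^h:\ \tilde\varphi(\lambda Q+(1-\lambda)u)\le v\}.$$
Every $u\in A_i^h$ has $\varphi(\lambda D+(1-\lambda)u)\le v_0$, so $A_i^h\subseteq H$ by Lemma 9(i). Run Shrink$(U,H,b)$. Outcome (I) supplies $V_i$, and we continue with the next block.

In outcome (II), put $D'=\lambda D+(1-\lambda)Y$. By Lemma 9(i),
$$\varphi(D')\le v+7\delta\le v_0+12\delta .$$
Moreover, $D'$ is at most $2\rho_0$ times the known distribution $\lambda Q_0+(1-\lambda)Y$. A second application of Lemma 9 therefore yields a center $w$ with $\ell(D',w)\le v_0+17\delta$. Together with (5), this is (b).

The search has constant depth and polynomial branching. The branch just described makes at most $1/\delta$ calls to Shrink, so it fails with probability at most $1/K$. ◀

**Proof of Theorem 1.** With probability at least $1-k/K\ge2/3$, Lemma 8 succeeds for all reference clusters. In that case (2) gives the approximation ratio. The algorithm makes $n^{O(k)}$ calls to Candidates and then examines polynomially many sets of centers. ◀

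## 4 Clustering with Outliers in Spaces with Overfitting

The plan is to give every point a label in each coordinate, and to replace the labels by independent samples from a distribution $D$ that overfits. In a yes-instance, some $t$ points use at most $s$ labels per coordinate, so they behave like a sample of size $s$. In a no-instance, any $t$ points use so many labels that they behave like $D$ itself.

The difficulty is that $D$ depends on $s$ and may have an arbitrarily large support. The number of labels in a no-instance must therefore grow without bound, while $s$ and the exponent of the reduction stay fixed. This is why the running time in Lemma 12 has an exponent independent of $L$ and $t$.

### 4.1 The Reduction

Fix $\gamma\le1/4$ such that $1/\gamma$ is an integer and $3\sqrt{120\gamma}\le\epsilon_0/8$. Let $M,t\ge2$ be constants, and put $p=1/M$. Asymptotic notation refers to $\nu\to\infty$.

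The *cells* are the elements of $\Omega=[M]^t$. For $j\in[t]$, *view* $j$ is the set $I_j=\{x\in\Omega:x_j=1\}$.

A *random subcube* is $\sigma=\{y:y_A=x_A\}$, where $x\in\Omega$ and $A\subseteq[t]$ are uniform and independent. Write $\pi(\sigma)=2^{-t}M^{-|A|}$ for its probability. We have $\sigma\subseteq I_j$ exactly when $j\in A$ and $x_j=1$, which has probability $p/2$.

Let $w$ be the least multiple of $2^t/\gamma$ that is at least $4\nu/(\gamma|\Omega|)$. Put $\Sigma=\{0,1\}^w$ and $W=w|\Omega|$. A *row* is a pair $(j,f)$ with $f:I_j\to\Sigma$. The reduction has four steps.

1. Place each variable in an independent uniform cell. The first bits of a symbol at a cell encode the values of the variables placed there.
2. For every subcube $\sigma$ contained in a view, declare each map $\sigma\to\Sigma$ *allowed* independently with probability $2^{-(1-\gamma)W\pi(\sigma)}$.
3. Call $(j,f)$ *valid* if its restrictions to all subcubes of $I_j$ are allowed, and it satisfies every clause whose variables all lie in $I_j$.
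4. Output the collection $\mathcal R$ of those valid rows $(j,f)$ that differ from every other valid row $(j,f')$ on more than $1/16$ of $I_j$.

By Chebyshev's inequality and bounded occurrence, the following holds with probability $1-o(1)$, and we assume it. Each cell holds at most $2\nu/|\Omega|\le\gamma w/2$ variables. Each ordered triple of cells carries at most a $2/|\Omega|^3$ fraction of the clauses.

### 4.2 Analysis

Given lists $\mathcal L_x\subseteq\Sigma$ for the cells $x$, a row $(j,f)$ *follows* the lists if $f(x)\in\mathcal L_x$ on at least $31/32$ of $I_j$.

▶ **Lemma 12.** *For all $M\ge2$ and $L\ge1$ there is an integer $R$ with the following property. For every fixed $t\ge2$, the reduction takes $2^{8\nu/(\gamma M)}\mathrm{poly}(\nu)$ time, and the following holds with probability $1-o(1)$.*

*(i) If the formula is satisfiable, there is an $F:\Omega\to\Sigma$ with $(j,F|_{I_j})\in\mathcal R$ for all $j\in[t]$.*

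*(ii) If every assignment violates at least an $\epsilon_0$ fraction of the clauses, then any lists of size at most $L$ are followed by at most $R$ rows of $\mathcal R$.*

The time bound holds because there are $t\,2^{W/M}$ rows, and step 4 compares pairs of them.

Both parts use the following estimate. If $U\subseteq I_j$ has relative measure $u$, then
$$\Pr[\sigma\subseteq I_j\text{ and }\sigma\cap U\ne\emptyset]\ge p\sqrt u/2 .\tag{6}$$
Indeed, for $A\subseteq[t]\setminus\{j\}$ let $h_A$ be the measure of the projection of $U$ to the coordinates $A$, and let $\bar A$ be the complement of $A$ in $[t]\setminus\{j\}$. Then $h_Ah_{\bar A}\ge u$, so $\mathbb E\,h_A=\mathbb E(h_A+h_{\bar A})/2\ge\sqrt u$. We also note that
$$(1-\gamma)\,p\sqrt u/2\ge\tfrac32\,pu\qquad\text{for }u\le1/16 .\tag{7}$$

**Proof of Lemma 12(i).** Consider the maps $F:\Omega\to\Sigma$ that encode a fixed satisfying assignment. Each cell has at least $2^{(1-\gamma/2)w}$ possible symbols. Say that $F$ *passes* if its restrictions to all subcubes of views are allowed, and let $Y$ be the number of maps that pass.

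The fraction of pairs $F,F'$ that agree exactly on a given $U\subseteq\Omega$ is at most $2^{-(1-\gamma/2)w|U|}$. Since $\Pr[\sigma\subseteq U]\le|U|/|\Omega|$, such a pair passes with probability at most $2^{(1-\gamma)w|U|}\Pr[F\text{ passes}]^2$. Hence
$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\sum_{U\subseteq\Omega}2^{-\gamma w|U|/2}=1+o(1).$$
So $Y\ge\mathbb EY/2$ with probability $1-o(1)$.

Now condition on $F$ passing. Fix a nonempty $U\subseteq I_j$ of relative measure $u\le1/16$. At most $2^{Wpu}$ rows of view $j$ differ from $F$ exactly on $U$. By (6) and (7), each is valid with probability at most $2^{-3Wpu/2}$.

A union bound over $j$ and $U$ shows that step 4 deletes a restriction of $F$ with conditional probability $o(1)$. By Markov's inequality, with probability $1-o(1)$ fewer than $\mathbb EY/2$ passing maps lose a restriction. ◀

For part (ii), we show that the random constraints make every small family of rows sparse. A sparse family that follows short lists cannot have many rows in one view. If it has many views, its rows can be glued into an almost satisfying assignment.

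Let $J$ be a family of rows. Let $a(J)$ be the expected number of distinct symbols that its rows give to a uniform cell. Let $b(J)$ be the expected number of distinct restrictions to a random subcube $\sigma$, among the rows whose views contain $\sigma$. We will take $R=R_1R_2$, with $R_1$ and $R_2$ from Claims 15 and 16.

▷ **Claim 13.** *With probability $1-o(1)$, every family $J$ of at most $R+1$ valid rows has $(1-\gamma)b(J)\le a(J)$.*

**Proof.** Fix the views of the rows and, at each cell, the pattern of equalities among their symbols. There are $O(1)$ choices, and each determines $a$ and $b$. At most $2^{Wa}$ families have this pattern, and each is valid with probability at most $2^{-(1-\gamma)Wb}$. If $(1-\gamma)b>a$, the product tends to zero. ◁

Assume that this event holds, and fix lists of size at most $L$. In the next three claims, $J$ is a family of at most $R+1$ rows of $\mathcal R$ that follow the lists.

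▷ **Claim 14.** *$a(J)\le6L$ and $b(J)\le8L$.*

**Proof.** Insert the rows one at a time. A row that supplies new symbols on a $u$ fraction of its view increases $a$ by $pu$. By (6), it increases $b$ by at least $p\sqrt u/2$.

Write $a=a_1+a_2$, where $a_1$ is contributed by the rows with $u>1/16$. At least half of the new symbols of such a row are in the lists, so $a_1\le2L$. By (7) and Claim 13,
$$\tfrac32a_2\le(1-\gamma)b\le a_1+a_2 .$$
Thus $a_2\le4L$, and both bounds follow. ◁

▷ **Claim 15.** *If all rows of $J$ have the same view $j$, then $|J|\le R_1$, where $R_1$ depends only on $M$ and $L$.*

**Proof.** By Claim 14, a random subcube of $I_j$ carries at most $16ML$ restrictions on average. Put $L'=32ML$. We can then split the coordinates other than $j$ into two groups, writing the cells of $I_j$ as pairs $(x,y)$, so that the following holds. The average number of distinct functions $f(x,\cdot)$ with $f\in J$ is at most $L'$, and so is the average number of distinct functions $f(\cdot,y)$.

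Let $h=\lceil32\ln L'\rceil$. Choose $x,y_1,\dots,y_{h+1}$ and $f\in J$ uniformly and independently. Partition $J$ into classes according to the functions $f(\cdot,y_1),\dots,f(\cdot,y_h)$. The expected number of classes is at most $(L')^h$.

Given $x$ and the $y_i$, the sequence $f(x,y_1),\dots,f(x,y_{h+1})$ has entropy at most $\ln L'$. Its successive conditional entropies are nonincreasing. So the entropy of $f(x,y_{h+1})$, given also the class of $f$, is at most $1/32$.

Let $f'$ be uniform in the class of $f$. Two independent copies of a random variable differ with probability at most its entropy in nats. Hence $f$ and $f'$ differ on at most $1/32$ of $I_j$ in expectation.

Distinct rows of $\mathcal R$ with view $j$ differ on more than $1/16$ of $I_j$, so $\Pr[f=f']\ge1/2$. This probability equals the expected number of classes divided by $|J|$. We may therefore take $R_1=2(L')^h$. ◁

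Put $\tau=\min\{\gamma,\ \epsilon_0/(48M^{3/2})\}$. When rows have distinct views, we identify each row with the index of its view. Let $\mathrm{dis}(i,j)$ be the fraction of $I_i\cap I_j$ on which rows $i$ and $j$ disagree, and put
$$\mathrm{dis}(G)=|G|^{-2}\sum_{i,j\in G}\mathrm{dis}(i,j).$$

▷ **Claim 16.** *There is an integer $R_2$, depending only on $M$ and $L$, with the following property. If $J$ consists of $R_2$ rows with distinct views, then some nonempty $G\subseteq J$ has $\mathrm{dis}(G)\le120\gamma$ and $|G|^{-1/2}\le6\tau$.*

**Proof.** For a cell $x$, let $\Pi_x$ partition the rows defined at $x$ according to their symbols. Thus $a=\mathbb E_x|\Pi_x|$. Put
$$\chi=\mathbb E_x\sum_{G\in\Pi_x}|G|^{-1/2}.$$

*Step 1: making $\chi$ small.* Choose $r$ uniformly from $\{1,\dots,T\}$, where $T=\lceil200L/\tau\rceil$, and keep each row independently with probability $2^{-r}$.

A class of expected size $\mu$ contributes at most $\min\{\mu,\sqrt{2/\mu}\}$ in expectation. Here we use that a binomial variable $B$ of mean $\mu$ has $\mathbb E[1/(B+1)]\le1/\mu$. These bounds sum to at most $7$ over all $r$. By Claim 14, the subfamily has $\mathbb E\chi\le42L/T<\tau/4$.

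For $R_2$ large enough, at least $M$ rows survive with probability at least $1/2$. So we may pass to a subfamily with $\chi\le\tau$ and at least $M$ rows. It has $a\ge1-(1-p)^M\ge1/2$. Together with Claim 13, this gives
$$\chi\le2\tau a\qquad\text{and}\qquad b-a\le\tfrac43\gamma a .\tag{8}$$

*Step 2: comparing cells with subcubes.* Let $\sigma$ be the random subcube given by $(x,A)$. Let $\Pi_\sigma$ partition the rows whose views contain $\sigma$ according to their restrictions. For $G\in\Pi_x$, let $r_G$ be the number of classes into which $\Pi_\sigma$ splits $G\cap A$.

For $i\ne j$, put $g_{ij}(x)=|G|^{-2}$ if $i$ and $j$ share a class $G\in\Pi_x$. Put $\tilde g_{ij}(\sigma)=(2|G'|)^{-2}$ if they share a class $G'\in\Pi_\sigma$. Both functions are zero otherwise. Consider the sum over ordered pairs
$$\Delta=\sum_{i\ne j}\mathbf 1[i,j\in A]\,\big|g_{ij}(x)-\tilde g_{ij}(\sigma)\big| .$$

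A class with $r_G=1$ contributes at most $\big||G\cap A|^2/|G|^2-\frac14\big|$. The expectation of this bound over $A$ is at most $\frac34|G|^{-1/2}$.

A class with $r_G\ge2$ contributes at most $1+r_G/4\le\frac32(r_G-1)$. Since $\Pr[r_G=0]=2^{-|G|}\le\frac12|G|^{-1/2}$, we have
$$\mathbb E\sum_{G\in\Pi_x}\max\{r_G-1,0\}\le b-a+\chi/2 .$$
By (8), it follows that $\mathbb E\Delta\le\frac32(b-a+\chi)\le5\gamma a$.

Let $y$ be a uniform cell of $\sigma$. The pairs $(x,\sigma)$ and $(y,\sigma)$ have the same distribution, so the triangle inequality gives
$$\sum_{i\ne j}\mathbb E\Big[\mathbf 1[i,j\in A]\,\big|g_{ij}(x)-g_{ij}(y)\big|\Big]\le10\gamma a .\tag{9}$$

*Step 3: expansion.* Condition on $i,j\in A$ and $x\in I_i\cap I_j$, an event of probability $p^2/4$. Then $y$ is obtained from $x$ by resampling each remaining coordinate with probability $1/2$.

This Markov chain has spectral gap $1/2$. So a set of conditional measure $\mu$ separates $x$ from $y$ with probability at least $\mu(1-\mu)$. For $\theta\ge0$, the level set $\{g_{ij}>\theta\}$ has $1-\mu\ge\mathrm{dis}(i,j)$. Integrating over $\theta$, the $(i,j)$ term of (9) is at least $\frac14\mathrm{dis}(i,j)\,\mathbb E_x\,g_{ij}(x)$, where $x$ is uniform in $\Omega$. Therefore
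$$\mathbb E_x\sum_{G\in\Pi_x}\mathrm{dis}(G)\le40\gamma a .$$

Choose a pair $(x,G)$ with $G\in\Pi_x$ uniformly. Then $\mathbb E\,\mathrm{dis}(G)\le40\gamma$, and $\mathbb E|G|^{-1/2}\le2\tau$ by (8). Markov's inequality gives the required class. ◁

**Proof of Lemma 12(ii).** Suppose that $R+1$ rows follow the lists. By Claim 15, they include $R_2$ rows with distinct views. Take $G$ from Claim 16.

Let $F(x)$ be a most frequent symbol among the rows of $G$ defined at $x$, chosen arbitrarily if there are none. Let $e_x$ be the number of these rows that disagree with $F(x)$. At least $e_x^2$ ordered pairs of rows disagree at $x$, so $\mathbb E_x\,e_x^2\le p^2|G|^2\,\mathrm{dis}(G)$. Hence an average row of $G$ differs from $F$ on at most a $\sqrt{120\gamma}$ fraction of its view.

Let $B\subseteq\Omega^3$ be the set of triples that carry a clause violated by the assignment encoded by $F$. Its measure is at least $\epsilon_0/2$. On $\Omega^3$, define
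$$\Theta=\frac1{p^3|G|}\sum_{j\in G}\mathbf 1_{I_j\times I_j\times I_j}.$$
The indicators are independent, so $\Theta$ has mean $1$ and variance at most $M^3/|G|$. Consequently,
$$\mathbb E[\mathbf 1_B\Theta]\ge\epsilon_0/2-6\tau M^{3/2}\ge3\epsilon_0/8 .$$

On the other hand, row $j$ satisfies all clauses in its view. So every triple of $B$ inside $I_j$ contains a cell where row $j$ differs from $F$. This gives $\mathbb E[\mathbf 1_B\Theta]\le3\sqrt{120\gamma}\le\epsilon_0/8$, a contradiction. ◀

**Proof of Theorem 2.** We choose the constants in the following order.

1. Choose $\alpha'\in(\alpha,\omega)$ and $\beta>0$ with $\alpha(1/\alpha'+\beta)<1-5\beta$.
2. Choose $M>8C/(\gamma c_0)$, then $r$ with $(1-1/(32M))^r\le\beta$, and put $s=2^r$.
3. Since $\omega_s>\alpha'$, some distribution $D$ on some $X\in\mathcal X$ has $\varphi(D)>\alpha'\,\mathbb E\varphi(D_s)$. After a small perturbation, its probabilities are dyadic. Let $X_0$ be its support.
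4. Choose $L$ large in terms of $D$ and $\beta$. Take $R$ from Lemma 12, and choose $t\ge R/\beta$.

Run the reduction, and let $n=|\mathcal R|$. If $n<t$, reject the formula.

For a set $S$ of $t$ rows, let $\mathcal L_x$ contain the symbols given to $x$ by more than $t/L$ rows of $S$. These lists have size at most $L$. Call $S$ *scattered* if at most $R$ of its rows follow them. In a no-instance, every $S$ is scattered by Lemma 12(ii).

We map the rows to points of $X_0^q$, with $q=\nu^2$ independent coordinates. To form one coordinate, choose $r$ independent uniform cells. The *label* of a row is its tuple of symbols at these cells, with blanks outside its view. Assign an independent sample from $D$ to each label. Let $\varphi_S$ be the value of $\varphi$ on the $t$ resulting points of $S$.

*The planted set.* For the $t$ rows of Lemma 12(i), a label is determined by its pattern of blanks. So there are at most $s$ labels. By concavity and symmetry, equal weights on $s$ independent samples maximize the expected value of $\varphi$. Hence
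$$\mathbb E\varphi_S\le\mathbb E\varphi(D_s)<\varphi(D)/\alpha' .$$

*Scattered sets.* Call a label *rare* if at most $t/L$ rows of $S$ have it. A row that does not follow the lists has an unlisted symbol on at least a $1/(32M)$ fraction of all cells. So its label is rare with probability at least $1-\beta$. The fraction $\lambda$ of rows with rare labels therefore has $\mathbb E\lambda\ge1-2\beta$.

Condition on the chosen cells. The mass that rare labels put on a point $x_0\in X_0$ has mean $\lambda D(x_0)$ and variance at most $1/L$. For large $L$, with probability at least $1-\beta$ this mass is at least $(\lambda-\beta)D(x_0)$ for all $x_0$. Thus
$$\mathbb E\varphi_S\ge(1-\beta)(1-3\beta)\varphi(D)\ge(1-4\beta)\varphi(D).$$

The variables $\varphi_S$ are bounded by the constant $\varphi(D)/\min_{x_0}D(x_0)$, and there are $2^{O(\nu)}$ sets $S$. By Hoeffding's inequality, the following holds with probability $1-o(1)$. The planted set, if there is one, has optimal cost at most $tq(1/\alpha'+\beta)\varphi(D)$. Every scattered set has optimal cost at least $tq(1-5\beta)\varphi(D)$.

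Run the supposed algorithm with $m=n-t$, and accept the formula exactly when the returned inliers are not scattered. By the choice of $\beta$, a constant number of repetitions decides the gap problem. The running time is $2^{8C\nu/(\gamma M)}\mathrm{poly}(\nu)=O(2^{c_0\nu})$, which contradicts Hypothesis 6. ◀

## 5 Clustering with Outliers in Specific Spaces

We now prove Theorem 4, starting with the positive statements.

Let $D$ be a distribution on a finite-dimensional normed space, translated so that $0$ is an optimal center. Write $\varphi=\varphi(D)$, which we may assume positive. First-order optimality gives functionals $g(x)$ with
$$\|g(x)\|_*\le\|x\|^{z-1},\qquad\langle g(x),x\rangle=\|x\|^z,\qquad\mathbb E\,g(x)=0 .$$

For a sample $x_1,\dots,x_s$, put $g_i=g(x_i)$ and $\hat m=\frac1s\sum_i\|x_i\|^z$, so that $\mathbb E\hat m=\varphi$. A bar denotes an average over the sample. An optimal center for the sample has norm at most $2\hat m^{1/z}$.

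Let $g_i'$ be any functionals with $\|g_i'\|_*\le\|x_i\|^{z-1}$. Then $\|x_i-c\|^z\ge z\langle g_i',x_i-c\rangle-(z-1)\|x_i\|^z$ for every $c$. Averaging gives
$$\varphi(D_s)\ge\hat m-\frac zs\sum_i\langle g_i-g_i',x_i\rangle-2z\,\|\bar g'\|_*\,\hat m^{1/z}.\tag{10}$$

**Proof of Theorem 4.**

*Nontrivial type.* The dual of a subspace of $E$ is a quotient of $E^*$. By Theorem 7, the duals of all spaces in $\mathcal N_K(E)$ have a common type $p>1$ and a common constant $T$. Symmetrization gives
$$(\mathbb E\|\bar g\|_*^2)^{1/2}\le\zeta\,\varphi^{1-1/z},\qquad\text{where }\zeta=2Ts^{1/p-1}.$$

Use (10) with $g_i'=g_i$. For $z=2$, Cauchy–Schwarz gives $\mathbb E[\|\bar g\|_*\hat m^{1/2}]\le\zeta\varphi$. For $z=1$, replacing $g_i$ in $\bar g$ by an independent copy gives $\mathbb E[\|\bar g\|_*\|x_i\|]\le(\zeta+2/s)\varphi$. In both cases $\mathbb E\varphi(D_s)\ge(1-4\zeta-4/s)\varphi$, so $\omega=1$.

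*The trace norm.* The dual norm is the operator norm. Put $\theta=s^{-1/4}(\hat m+\varphi)^{1-1/z}$. Let $\Pi$ be the projection onto the span of the right singular vectors of $\bar g$ whose singular values exceed $\theta$.

Take $g_i'=g_i(I-\Pi)$. Then $\|\bar g'\|_*\le\theta$, so the last term of (10) has expectation at most $8s^{-1/4}\varphi$ in absolute value.

Let $x_i$ have singular values $\mu_r$ and right singular vectors $v_r$. Then
$$\langle g_i-g_i',x_i\rangle=\langle g_i,x_i\Pi\rangle\le\|x_i\|^{z-1}\sum_r\mu_r\|\Pi v_r\|_2\le\|x_i\|^{z-1}\sum_r\mu_r\,\frac{\|\bar gv_r\|_2}{\theta}.$$

The term $g_iv_r/s$ of $\bar gv_r$ has length at most $\hat m^{1-1/z}/\sqrt s$. Given $x_i$, the other terms are independent and have mean zero. So their sum has expected length at most $\varphi^{1-1/z}/\sqrt s$. Hence $\mathbb E[\|\bar gv_r\|_2/\theta\mid x_i]\le2s^{-1/4}$.

Substituting in (10) gives $\mathbb E\varphi(D_s)\ge(1-12s^{-1/4})\varphi$. This proves (ii).

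*Norms close to $\ell_1$.* Given $s\ge2$, take $N$ much larger than $s$. Consider the space with basis vectors $e_i$ for $i\in[N]$, and $e_A$ for the $s$-subsets $A\subseteq[N]$. Define
$$f_i(y)=2y_i+\sum_{A\ni i}y_A,\qquad\|y\|=\max\Big\{\tfrac12\|y\|_1,\ \max_i|f_i(y)|\Big\}.$$
Then $\frac12\|y\|_1\le\|y\|\le2\|y\|_1$. The same bounds hold for the powers of this space with $z=1$. By Theorem 7, all these powers belong to $\mathcal N_5(E)$ when $E$ has no nontrivial type.

Let $D$ be uniform on $e_1,\dots,e_N$. For $i\in A$ we have $\|e_i-e_A\|=1$. So any $s$ samples lie within distance $1$ of a common center.

A center $c$ with $\|c\|_1\ge5$ is at distance at least $2$ from every $e_i$. Any other center has average distance at least
$$\frac1N\sum_if_i(e_i-c)\ge2-5s/N .$$

Use this $D$, with $z=1$, in the proof of Theorem 2. All planted points lie within distance $q$ of one center. Every scattered set has average distance at least $(1-5\beta)(2-5s/N)q$ from every center. Its average squared distance is at least the square of this bound. The gap therefore tends to $2$ for $k$-median and to $4$ for $k$-means, which completes (i).

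*Wasserstein distances.* Let $X$ consist of the basis vectors above, under the same norm. It has diameter at most $2$, and the family of these spaces has $\omega\ge2^z$.

Take $q$ copies of $X$, with distance $4$ between points of different copies. Represent a point of $X^q$ by the measure that puts mass $1/q$ on its $v$th coordinate in the $v$th copy. Call a measure *balanced* if it gives mass $1/q$ to every copy.

Let $\mu$ be any center, and let $u$ be its total excess over $1/q$ across the copies. Obtain a balanced $\mu'$ by scaling $\mu$ down in the copies with excess and filling the others arbitrarily.

A transport plan from an input measure to $\mu$ moves some mass $u'\ge u$ between copies. Delete that part of the plan, and scale the rest as $\mu$ was scaled. Then complete it, within the copies, to a plan for $\mu'$. This saves $4^zu'$ and adds at most $2^z(u'+u)\le4^zu'$.

So we may restrict attention to balanced centers and to plans that stay within the copies. Such a center costs, for any set of input measures, $1/q$ times the expected cost of a random center in $X^q$. Every set of points therefore keeps its optimal cost, up to the factor $1/q$. Theorem 2 now gives (iii).

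*Kullback–Leibler divergence.* Let $\ell(x,c)=\mathrm{KL}(x\|c)$, and let $D$ be uniform on $N$ distinct point masses. The optimal center is the mean, so $\varphi(D)=\ln N$ and $\varphi(D_s)\le\ln s$. Hence $\omega=\infty$.

Concatenating $q$ probability vectors, each scaled by $1/q$, divides the optimal cost of every set by $q$. So powers embed in a single simplex, and Theorem 2 gives (iv). ◀
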